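\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\eop}{\hfill$\Box$}
\begin{document}

\noindent{\Large\bf\textsf{Minimax Rates for Relative Error Regression\\ with Many Small Strata}}

\vspace{0.2in}

Under heteroskedasticity, each regression criterion defines its own slope. We determine how well that slope can be estimated in a multiplicative model with a binary regressor and $N$ strata. Each stratum has its own intercept and a fixed number $m$ of independent, identically distributed replicates at either level. The log responses have Lipschitz densities with bounded support, which are strongly log-concave if the criterion is not convex. Every continuous unimodal criterion has an explicit index $D$, either an odd integer or infinity. If $m<D$, no estimator is uniformly consistent. If $D$ is finite, the minimax rate is $N^{-1/(2D)}$ for every sufficiently large fixed $m$. The product of the two relative errors has rate $N^{-1/2}$ for all $m$. The sum of their squares has rate $N^{-1/14}$ for all $m\ge8$. Their sum and their maximum have infinite index. Among symmetric criteria, only the product criterion, applied to a power of the response, and least squares on the log scale allow the parametric rate.
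\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Positive responses are often fitted by their relative errors (Narula \& Wellington, 1977; Park \& Stefanski, 1998). A fitted value $\hat Y$ has two of them, $|Y-\hat Y|/Y$ and $|Y-\hat Y|/\hat Y$. One may take the larger (Ye, 2007), add them as in least absolute relative error (LARE) estimation (Chen et al., 2010), or multiply them as in least product relative error (LPRE) estimation (Chen et al., 2016). The last paper places these choices in a general class, whose summand is $\rho(\log Y-\log\hat Y)$ with
\begin{equation}\label{gre}
\rho(t)=G(|1-e^{-t}|,\,|e^t-1|).
\end{equation}
Its authors recommend the product as the counterpart of least squares, because it is smooth and convex and leads to simple inference. With a fixed number of parameters, however, all the usual criteria converge at the same rate.

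One strength of least squares is that it tolerates a separate intercept for every small group of observations. To see which criteria share it, consider the model
\begin{equation}\label{model}
Y_{swi}=\exp(\alpha_s+\theta w)\,\epsilon_{swi},\qquad s=1,\dots,N,\quad w=0,1,\quad i=1,\dots,m,
\end{equation}
with $m$ fixed and $N\to\infty$, as in Neyman \& Scott (1948). The errors are independent. As in Chen et al.\ (2016), their distribution may depend on the covariates, here $(s,w)$, and they are centred by the criterion: $x\mapsto E\rho(\log\epsilon_{swi}-x)$ is minimized at zero. For LPRE this means $E\epsilon=E\epsilon^{-1}$. Since the error distributions may differ between the two levels, the meaning of $\theta$ depends on $\rho$.

This paper finds the minimax rate for $\theta$, over all estimators, for every continuous unimodal $\rho$ and every sufficiently large fixed $m$. We assume that the log responses have Lipschitz densities with bounded support, and strongly log-concave ones if $\rho$ is not convex. Uniformly consistent estimation is possible for some $m$ exactly when $\rho'(t)$ is an exponential times a polynomial in $t$ or in $e^{\lambda t}$. The rate is then one of
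\[
N^{-1/2},\quad N^{-1/6},\quad N^{-1/10},\quad N^{-1/14},\quad\dots,
\]
and each of these occurs. It is determined by the degree of the polynomial, its number of terms, and its sign on the negative half-line, although $e^{\lambda t}$ never takes a negative value. Among symmetric criteria, the first rate belongs only to LPRE, applied to a power of the response, and to least squares on the log scale. This gives a precise sense in which the recommendation of Chen et al.\ (2016) is right.

The closest earlier work concerns short panels. Rosen (2012) shows that quantile restrictions, together with a conditional independence restriction, generally give bounds on the slope; see also Khan \& Tamer (2026). Consistency with a fixed panel length is possible when the slope is the same at all quantiles (Arellano et al., 2026). For binary responses with a known link, Chamberlain (2010) proves that only the logit allows the parametric rate with two periods, and Davezies et al.\ (2023) find further links that identify the slope with more periods. Bonhomme (2012) gives a general method for finding moment conditions free of the intercepts in parametric models. We know of no earlier determination of the rates for a general criterion with unknown error distributions.

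Several of our tools are classical. Unbiased estimation of polynomial functionals goes back to Halmos (1946), rates from a modulus of continuity to Donoho \& Liu (1991), and lower bounds from moment matching to Lepski et al.\ (1999), among others. The same sequence of exponents arises in finite mixtures (Heinrich \& Kahn, 2018; Wu \& Yang, 2020). There it reflects the number of components, whereas here the heterogeneity is unrestricted and the exponent is a property of the criterion.

Section 2 defines the index and constructs estimators and tests. Section 3 proves the lower bounds and completes the classification. Examples are in Section 4, and Section 5 discusses what remains open.

\section{Algebraic criteria}

For a density $f$, let $T(f)$ minimize $x\mapsto\int\rho(z-x)f(z)\,dz$. Write $f_s$ and $g_s$ for the densities of $\log Y_{s0i}$ and $\log Y_{s1i}$. Model (\ref{model}) then states that
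\[
T(g_s)-T(f_s)=\theta,\qquad s=1,\dots,N.
\]
We use the following conditions, in which $B$ is a known constant.

Condition C1. The function $\rho$ is continuous, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and $\rho(t)>\rho(0)$ for $t\ne0$.

Condition C2. Each density $f$ is $B$-Lipschitz on $\R$, vanishes outside $[-B,B]$, and has a unique minimizer $T(f)$.

Condition C3. For each density $f$, the function $\log f(z)+z^2/B$ is concave, with $\log0=-\infty$.

Condition C1 is what we mean by unimodal. It covers the criteria of Section 1, as well as the quantile, expectile, Huber and Tukey losses. Condition C3 rules out spurious stationary points of a nonconvex criterion. \emph{If $\rho$ is convex, all the theorems hold with or without C3.} Let $\F$ be the class of densities allowed by the conditions, and let
\[
\mathcal R_N=\inf_{\tilde\theta}\,\sup E|\tilde\theta-\theta|,
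\]
where the supremum is over all $\theta$ and all $f_s,g_s\in\F$ that satisfy the model. Positive constants $c$ and $C$ may depend on $\rho$, $B$ and $m$, and may change from line to line.

The negative derivative of the expected criterion is
\[
q_f(x)=\int f(x+t)\,d\rho(t).
\]

{\bf Lemma 1.} {\it Assume C1. Let $f$ be a continuous density that satisfies C3 and is positive exactly on a bounded interval $I$. Then $q_f$ has exactly one zero in $I$. This zero is the unique minimizer $T(f)$, and $|q_f(x)|/|x-T(f)|$ is bounded away from zero near it.}

{\it Proof.} The measure $d\rho$ is nonpositive to the left of zero and nonnegative to the right, and it charges every one-sided neighbourhood of zero. Thus $q_f\ge0$ to the left of $I$ and $q_f\le0$ to the right, strictly at the endpoints. Let $x_0\in I$ be a zero. For $x\in I$,
\[
f(x_0)q_f(x)=\int\{f(x+t)f(x_0)-f(x_0+t)f(x)\}\,d\rho(t).
\]
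By log-concavity, the integrand is zero or has the sign of $t(x_0-x)$. By C3, its modulus is at least a positive multiple of $|t||x-x_0|$ for small $t$, locally uniformly in $x\in I$. All the assertions follow. \eop

Call $\rho$ {\it algebraic} of degree $k$ if, for a real $a$ and a real polynomial $P$ of degree $k$,
\[
\rho'(t)=e^{at}P(t)\quad\text{(type I)}\qquad\text{or}\qquad\rho'(t)=e^{at}P(e^{\lambda t})\quad\text{(type II)}.
\]
In type II we take $\lambda>0$ and $P(0)\ne0$, and we require the exponents occurring in $P$ to have greatest common divisor one. The representation is then unique. By C1, $k\ge1$, and $P$ vanishes at $0$ in type I and at $1$ in type II. The {\it index} $D$ of $\rho$ is defined as follows.
\begin{itemize}
\item[(i)] In type I, and in type II when $P$ does not change sign on $(-\infty,0)$, put $D=k$.
\item[(ii)] In type II, when $P$ changes sign on $(-\infty,0)$ and has at least four terms, put $D=2k-1$.
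\item[(iii)] In type II, when $P$ changes sign on $(-\infty,0)$ and has three terms, let $D$ be the least odd integer with $D\ge k$.
\item[(iv)] If $\rho$ is not algebraic, put $D=\infty$.
\end{itemize}
A type II polynomial with two terms has $k=1$ and falls under (i). In case (i), $P$ has opposite signs at $\pm\infty$, so $k$ is odd. Hence a finite index is always odd.

\subsection{Estimation}

In this section $\rho$ is algebraic. Define
\[
p_f(u)=\int f(z)e^{az}P(z-u)\,dz\qquad\text{or}\qquad p_f(u)=\int f(z)e^{az}P(e^{\lambda z}u)\,dz
\]
in types I and II respectively. Then $q_f(x)=e^{-ax}p_f(u(x))$, where $u(x)=x$ or $u(x)=e^{-\lambda x}$. Each coefficient of the polynomial $p_f$ is the mean of a known bounded function of one observation.

Let $M(f,g)$ list the monomials of degree at most $m$ in the coefficients of $p_f$ and at most $m$ in those of $p_g$. Using a different observation for each factor gives a bounded unbiased estimator $\hat M_s$ of $M(f_s,g_s)$. The average $\bar M$ of the $\hat M_s$ satisfies
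\begin{equation}\label{var}
E\|\bar M-E\bar M\|^2\le A/N
\end{equation}
for a known constant $A$. Let $K_t$ be the convex hull of
\[
\{M(f,g):f,g\in\F,\ T(g)-T(f)=t\}.
\]
Then $E\bar M\in K_\theta$. We define $\hat\theta$ as the smallest minimizer of $\dist(\bar M,K_t)$ among those $t$ for which $K_t$ is nonempty. Its accuracy depends on how fast the sets $K_t$ move apart.

We first record some uniform facts. For $f\in\F$, the function $q_f$ has exactly one real zero, and that zero is simple. Under C3 this follows from Lemma 1, since $\rho'\ne0$ almost everywhere. For convex $\rho$ it follows from $q_f'<0$. The class $\F$ is compact in the uniform norm and $T$ is continuous on it, so $\hat\theta$ exists.

The leading coefficient $\pi_f$ of $p_f$ has a fixed sign and is bounded away from zero. The roots $r_1,\dots,r_k$, listed with multiplicity, are bounded, and we take $r_1=u(T(f))$. The other roots are nonreal in case (i), and they lie outside $[0,\infty)$ in cases (ii) and (iii).

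For $|t|\le2B$, put $p_g^t(u)=p_g(u+t)$ in type I and $p_g^t(u)=p_g(e^{-\lambda t}u)$ in type II. Let $\ell_i=p_g^t(r_i)$. The ratio $q_g(x)/\{T(g)-x\}$ extends to a positive continuous function on $\F\times[-3B,3B]$. Therefore, if $T(g)-T(f)=\theta$,
\begin{equation}\label{ell}
\ell_1=\kappa(\theta-t)\qquad\text{for some }\kappa\in[c,C].
\end{equation}
Finally, for $v$ of degree at most $k$, recall that Sylvester's resultant
\[
\Res(p_f,v)=\pi_f^k\prod_{i=1}^kv(r_i)
\]
is a polynomial of degree $k$ in the coefficients of each argument. Put $R_t=\Res(p_f,p_g^t)$. By (\ref{ell}), $R_\theta=0$ whatever the intercept.

{\bf Theorem 1.} {\it Assume C1--C3 and let $\rho$ be algebraic. There is an integer $m_0$ such that, for $m\ge m_0$ and all nonempty $K_{t_0}$ and $K_{t_1}$,
\[
\dist(K_{t_0},K_{t_1})\ge c\,|t_1-t_0|^D.
\]
One may take $m_0=k$ in case (i) and $m_0=2k$ in case (ii). In case (iii), $m_0$ depends only on $\rho$ and $B$.}

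{\it Proof.} Let $\delta=t_1-t_0>0$, and consider pairs $(f,g)$ for which $\theta=T(g)-T(f)$ equals $t_0$ or $t_1$. We construct a polynomial $h$ in the coefficients of $p_f$ and $p_g$, of degree at most $m_0$ in each set, whose own coefficients are bounded uniformly in $t_0$ and $t_1$. It will have one sign when $\theta=t_0$ and the opposite sign when $\theta=t_1$, with $|h|\ge c\delta^D$ in both cases. Since $h$ is a linear function of $M(f,g)$, this proves the theorem.

{\it Case (i).} Take $t=(t_0+t_1)/2$. By (\ref{ell}), there is a constant $\eta>0$ with $|\ell_1|>\eta\delta$. Put
\[
h=\int_{-1}^1\Res(p_f,\,p_g^t+\eta\delta x)\,dx=\pi_f^k\int_{-1}^1\prod_{i=1}^k(\ell_i+\eta\delta x)\,dx.
\]
The factors with $i\ge2$ occur in conjugate pairs. The product is therefore zero or has the sign of $\ell_1$, which is that of $\theta-t$. The $L^1[-1,1]$ norm of a polynomial of degree $k$ is at least a constant times the modulus of its leading coefficient. Hence $|h|\ge c\delta^k$.

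{\it Case (ii).} Here $R_t$ can also change sign when two negative roots meet. We need to recognize whether the positive root is among the common roots. The device below is in the spirit of the subresultant sign rules of real algebraic geometry (Basu et al., 2006).

Take $t=t_0$, so that $\ell_1=0$ if $\theta=t_0$ and $\ell_1\ge c\delta$ if $\theta=t_1$. Write $[x^j]$ for the coefficient of $x^j$, and put
\[
H_j=[x^j]\Res(p_f,\,p_g^{t_0}+x)\cdot[x^j]\Res(p_f,\,p_g^{t_0}-xu),\qquad j=0,\dots,k,
\]
where the resultants are taken in the variable $u$. Each $H_j$ has degree at most $2k$ in either set of coefficients, and $H_0=R_{t_0}^2$. Let $\xi_i=\ell_i/(|\ell_i|+\delta)$ and $\eta_i=\delta/(|\ell_i|+\delta)$. Then
\begin{equation}\label{scale}
\delta^{2j}H_j=\phi_j\,\pi_f^{2k}\prod_{i=1}^k(|\ell_i|+\delta)^2,
\end{equation}
where
\[
\phi_j=[x^j]\prod_i(\xi_i+\eta_ix)\cdot[x^j]\prod_i(\xi_i-r_i\eta_ix).
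\]

For $e=0,1$, let $\mathcal A_e$ be the closure of the set of arrays $(r_i,\xi_i,\eta_i)_{i\le k}$ arising from all $t_0<t_1$ and all pairs with $\theta=t_e$. Both sets are compact. In each of their arrays, the $r_i$ are the roots of some $p_f$ with $f\in\F$, we have $|\xi_i|+\eta_i=1$, and complex conjugation permutes the triples. Moreover, $\xi_1=0$ on $\mathcal A_0$ and $\xi_1>0$ on $\mathcal A_1$.

For one such array, let $Z=\{i:\xi_i=0\}$. Then $\phi_j=0$ for $j<|Z|$, and
\[
\phi_{|Z|}=\Bigl(\prod_{i\notin Z}\xi_i\Bigr)^2\prod_{i\in Z}(-r_i).
\]
The first factor is the square of a nonzero real number. In the second, negative roots and conjugate pairs make positive contributions, so this factor is negative if $1\in Z$ and positive otherwise. Thus the first nonzero entry of $\phi=(\phi_0,\dots,\phi_k)$ is negative on $\mathcal A_0$ and positive on $\mathcal A_1$.

The vectors whose first nonzero entry is positive form a convex set that excludes the origin. So the origin lies outside the convex hull of the compact set
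\[
\phi(\mathcal A_1)\cup\{-\phi(\mathcal A_0)\}\cup\{(1,0,\dots,0)\}.
\]
By strict separation there are constants $\gamma_0\ge1$ and $\gamma_1,\dots,\gamma_k$ such that $\sum_j\gamma_j\phi_j\ge1$ on $\mathcal A_1$ and $\sum_j\gamma_j\phi_j\le-1$ on $\mathcal A_0$. Define
\[
h=\gamma_0\,\frac{R_{t_0}^2-R_{t_1}^2}{\delta}+\sum_{j=1}^k\gamma_j\delta^{2j-1}H_j.
\]
Its coefficients are bounded because those of $R_t$ are smooth in $t$. The term $-\gamma_0R_{t_1}^2/\delta$ is never positive, and it vanishes when $\theta=t_1$. By (\ref{scale}), $h\ge c\delta^{2k-1}$ when $\theta=t_1$, and $h\le-c\delta^{2k-1}$ when $\theta=t_0$.

{\it Case (iii).} The exponents of $P$ are $0<j<k$, with $j$ and $k$ coprime, and $D\ge3$. Take $t=(t_0+t_1)/2$, and let $\pi'$ be the leading coefficient of $p_g^t$. Then
\[
\pi_f\,p_g^t(u)-\pi'p_f(u)=yu^j+z,
\]
where $y$ and $z$ are bilinear in the coefficients of $p_f$ and $p_g$. Put $L=\pi_f\ell_1=z+yr_1^j$ and $b_i=r_i^j-r_1^j$. By (\ref{ell}), $c\delta\le|L|\le C\delta$, and the sign of $L$ distinguishes $t_0$ from $t_1$. Also
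\[
R_t=L\prod_{i\ge2}(L+b_iy).
\]
If $b_i=0$ for some $i\ge2$, the equation $p_f(r_i)=0$ would give $r_i^k=r_1^k$, and hence $r_i=r_1$. This is impossible because $r_1$ is simple. Thus $\prod_{i\ge2}b_i$ is real and nonzero. Like $r_1$, it depends continuously on $p_f$.

By the Weierstrass theorem, for any $\varepsilon>0$ there are polynomials $w_1$ and $w_2$ in the coefficients of $p_f$ such that, on $\F$,
\[
w_1\prod_{i\ge2}b_i\ge2,\qquad|w_2-r_1^j|\le\varepsilon.
\]
Only $w_2$ depends on $\varepsilon$. Put
\[
h=w_1y^{D-k}R_t+\Lambda\delta^{D-1}(z+yw_2).
\]
The first term, divided by $L$, is a form of even degree $D-1$ in $(y,L)$. Its coefficients are bounded, and that of $y^{D-1}$ is at least $2$. Young's inequality gives constants $C_1$ and $C_2$, free of $\Lambda$ and $\varepsilon$, with
\[
h/L\ge y^{D-1}+(\Lambda-C_1)\delta^{D-1}-C_2\Lambda\varepsilon\,\delta^{D-2}|y|.
\]
Choose $\Lambda=C_1+2$ and $\varepsilon=1/(C_2\Lambda)$. Since $\delta^{D-2}|y|\le\delta^{D-1}+y^{D-1}$, we obtain $h/L\ge\delta^{D-1}$. The degrees of $w_1$ and $w_2$ do not depend on $t_0$ or $t_1$, which completes the proof. \eop

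{\bf Theorem 2.} {\it Under the conditions of Theorem 1, with $m\ge m_0$,
\[
E|\hat\theta-\theta|\le CN^{-1/(2D)}
\]
uniformly over the model.}

{\it Proof.} Both $K_{\hat\theta}$ and $K_\theta$ are within $\|\bar M-E\bar M\|$ of $\bar M$. Theorem 1 gives $c|\hat\theta-\theta|^D\le2\|\bar M-E\bar M\|$. Now apply (\ref{var}) and Jensen's inequality. \eop

{\it Remark 1.} Condition C2 bounds the intercepts, but one more observation removes this restriction. Suppose that C2 and C3 hold for the log errors, that $|\theta|\le B$, and that the $\alpha_s$ are arbitrary. Divide the responses in each stratum by an additional response with $w=0$. Conditionally on these divisors, the model holds with $3B$ in place of $B$.

\subsection{Hypothesis testing}

To test $H_0:\theta=t$ at level $\gamma$, reject when $\dist(\bar M,K_t)>\{A/(\gamma N)\}^{1/2}$. Let $I_N$ be the set of values not rejected.

{\bf Theorem 3.} {\it Under the conditions of Theorem 2, $I_N$ contains $\theta$ with probability at least $1-\gamma$ for every $N$. Its diameter never exceeds $C(\gamma N)^{-1/(2D)}$.}

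{\it Proof.} Coverage follows from (\ref{var}) and Chebyshev's inequality. If $t,t'\in I_N$, then $\dist(K_t,K_{t'})\le2\{A/(\gamma N)\}^{1/2}$, and Theorem 1 applies. \eop

\section{General relative error criteria}

We now allow any $\rho$ satisfying C1 and any fixed $m$. The least favourable densities will come from a finite-dimensional family, which we construct first.

Regard $\rho'$ as a distribution. If $\rho',\rho'',\dots$ are linearly dependent on every bounded interval, then $\rho'$ is analytic and solves a homogeneous linear differential equation with constant coefficients on $\R$. Let $d$ be the least order of such an equation. We have $d\ge2$ because $\rho'$ changes sign. In the remaining case put $d=\infty$.

Choose $b>0$ as follows. If $d=\infty$, take $b$ so large that the derivatives are linearly independent on $(-b,b)$. In case (ii), take $b$ so small that $p_f$ has a negative root for every density on $(-b,b)$; this is possible because $P$ takes both signs on $(-\infty,0)$. Otherwise take $b=1$. Let
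\[
f_0(z)\propto\exp\{\beta z-1/(b^2-z^2)\}\,I(|z|<b).
\]
For large $|\beta|$, the number $q_{f_0}(0)$ has the sign of $\beta$. We may therefore choose $\beta$ with $q_{f_0}(0)=0$. Since $(\log f_0)''\le-2/b^4$, Lemma 1 gives $T(f_0)=0$ and $q_{f_0}'(0)\ne0$.

Put $n=d$ if $d$ is finite, and $n=2m+1$ otherwise. By linear independence, there are $e_0,\dots,e_{n-1}\in C_c^\infty(-b,b)$ with $q_{e_j}^{(i)}(0)=I(i=j)$ for $0\le i,j<n$. Let $\mathcal E$ be their span after $e_1$ has been replaced by $f_0$. Then
\begin{equation}\label{iso}
f\mapsto\bigl(q_f(0),q_f'(0),\dots,q_f^{(n-1)}(0)\bigr)\quad\text{is an isomorphism of $\mathcal E$ onto }\R^n.
\end{equation}
Every $v\in\mathcal E$ satisfies $|v|\le C\|v\|f_0$ pointwise.

Let $\Omega$ be a small open ball about $f_0$ in $\mathcal E$. Each $f\in\Omega$ satisfies $f_0/2\le f\le2f_0$. After normalization it satisfies C2 and C3 for all $B\ge B_0$, where $B_0$ depends only on $f_0$, and hence only on $\rho$. Extend $T$ to $\Omega$ by $T(f)=T(f/\int f)$. By the implicit function theorem, $T$ is smooth there, with derivative
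\[
\dot T_f(v)=-q_v(T(f))/q_f'(T(f)).
\]
We take $\Omega$ so small that $\dot T_f(e_0)\ne0$ throughout.

The next lemma is the main step. It shows that no polynomial of degree below $D$ in the perturbation $v$ can tell whether $v$ moves the centre.

{\bf Lemma 2.} {\it Let $h$ be a nonzero real polynomial on $\mathcal E\times\mathcal E$ of total degree at most $2m$. Suppose that, for $f\in\Omega$,
\[
h(f,v)\le0\ \text{ if }\dot T_f(v)=0,\qquad h(f,v)\ge0\ \text{ if }\dot T_f(v)=1.
\]
Then $D$ is finite, and the degree $J$ of $h$ in $v$ is at least $D$.}

The proof uses the general position theorem (Arbarello et al., 1985, Chapter III, Section 1). It states that if an irreducible, possibly singular, complex curve in $\mathbb P^r$, $r\ge2$, lies in no hyperplane, then any $r$ of the points in which a general hyperplane meets it are linearly independent. Here and below, {\it general} means outside a proper algebraic subset.

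{\it Proof. Step 1: the leading form.} Let $h_J$ be the part of $h$ that has degree $J$ in $v$, and let
\[
V=\{(f,v):f\in\Omega,\ \dot T_f(v)=0\}.
\]
Fix $(f,v)\in V$, and choose $\nu$ with $\dot T_f(\nu)=1$. Then $h(f,\tau v)\le0\le h(f,\tau v+\nu)$ for all $\tau$. Let $\tau\to\infty$, first in these two inequalities and then in their difference. This gives
\begin{equation}\label{lead}
h_J(f,v)=0,\qquad\partial_\nu h_J(f,v)\ge0\qquad\text{on }V,
\end{equation}
where the derivative is taken in the second argument.

{\it Step 2: $d$ is finite.} Let $\mathcal H_x=\{f\in\mathcal E:q_f(x)=0\}$. For $x$ near zero, this hyperplane meets $\Omega$, and $T=x$ on the intersection. By (\ref{lead}), the polynomial $h_J$ vanishes on $\mathcal H_x\times\mathcal H_x$. By (\ref{iso}), we can choose $x_1,\dots,x_n$ near zero so that the $q_f(x_j)$ are coordinates on $\mathcal E$. In these coordinates, each monomial of $h_J$ contains $q_f(x_j)$ or $q_v(x_j)$ for every $j$. Hence $n\le2m$, which excludes $d=\infty$.

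{\it Step 3: continuation to complex zeros.} Let $U$ be the $d$-dimensional span of the translates of $x\mapsto\rho'(-x)$. Its complexification $U_\C$ has a basis of functions $x^je^{\mu x}$, and it contains a pure exponential. By (\ref{iso}), the map $f\mapsto q_f$ identifies $\mathcal E$ with $U$. We claim:
\begin{quote}
$(*)$ A polynomial that vanishes on $V$ vanishes at every pair $(p,v)\in U_\C^2$ with a common complex zero.
\end{quote}
Indeed, the triples $(\zeta,p,v)$ with $p(\zeta)=v(\zeta)=0$ form a holomorphic vector bundle over $\C$, and thus a connected complex manifold. Near $(0,q_{f_0},0)$ it has holomorphic coordinates that are real exactly at the real triples. These real triples come from $V$, so the identity theorem proves $(*)$.

For general $p$, the form $h_J(p,\cdot)$ is nonzero. By $(*)$, it vanishes on the hyperplane $\{v:v(\zeta)=0\}$ for every zero $\zeta$ of $p$. There can be at most $J$ distinct such hyperplanes.

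{\it Step 4: $\rho$ is algebraic.} Suppose first that distinct points of $\C$ always give distinct hyperplanes. A general $p$ then has finitely many zeros. Being entire of order at most one, it is an exponential times a polynomial, by Hadamard's factorization theorem. So only one exponent $\mu$ occurs in $U_\C$. It must be real, and $\rho$ is of type I.

Suppose instead that two points differing by $\omega\ne0$ give the same hyperplane. Since $U_\C$ is invariant under translations, translation by $\omega$ acts on it as a scalar. Therefore $U_\C$ is spanned by pure exponentials, whose exponents differ by integer multiples of $2\pi i/\omega$. There are at least two exponents, and they form a set closed under conjugation. They thus lie on the real axis or on a vertical line. On a vertical line $\omega$ would be real, and $\rho'(t+2\omega)$ would be a positive multiple of $\rho'(t)$, contrary to C1. Hence the exponents are real, and $\rho$ is of type II.

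{\it Step 5: cases (i) and (iii).} From now on identify $f\in\mathcal E$ with $p_f$. The space $U$ becomes the space of all polynomials of degree at most $k$ in type I, and the span of the monomials of $P$ in type II. In type II, $(*)$ applies to nonzero common roots. Since $u^k-1\in U$, a general $p$ has $k$ distinct nonzero roots $r_1,\dots,r_k$. They give distinct hyperplanes; in type II this is because $1\in U$ and the exponents have greatest common divisor one. Consequently
\begin{equation}\label{factor}
h_J(p,v)=S_p(v)\prod_{i=1}^kv(r_i),
\end{equation}
where $S_p$ is a nonzero form of degree $J-k$. In particular $J\ge k$, which settles case (i), and also case (iii) when $J$ is odd.

If $J$ is even, $\partial_\nu h_J$ is odd in $v$, so by (\ref{lead}) it vanishes on $V$. The derivatives along the hyperplane $\dot T_f(v)=0$ vanish there as well. Apply $(*)$ to every first partial derivative of $h_J$ in $v$. It follows that each factor $v(r_i)$ in (\ref{factor}) occurs at least twice, so $J\ge2k\ge D$.

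{\it Step 6: case (ii).} Let $p\in\Omega$ have positive root $r$ and a negative root $r'$. By $(*)$,
\[
h_J(p,v)=v(r)\,v(r')\,S(v)
\]
for a real polynomial $S$. By (\ref{lead}), $v(r')S(v)$ does not change sign on the real hyperplane $v(r)=0$. Hence $S(v)=0$ whenever $v(r)=v(r')=0$. At such a point all three factors vanish, and so do all second partial derivatives of $h_J$ in $v$.

Now consider the quadruples $(r,r',p,v)$ in which $r$ and $r'$ are distinct nonzero complex common roots of $p$ and $v$. They form a holomorphic vector bundle over a connected base. By the choice of $b$, this bundle contains a real point with $p=p_{f_0}$ and $r'<0<r$. The argument for $(*)$ shows that the second partial derivatives vanish on the whole bundle.

Map $u\ne0$ to the projective point whose coordinates are the monomials of $P$. This map is injective, and the closure of its image is an irreducible curve in $\mathbb P^{d-1}$ that lies in no hyperplane. Here $d$ is the number of terms of $P$, so $d-1\ge3$. By the general position theorem, for general $p$ any three of the functionals $v\mapsto v(r_i)$ are linearly independent.

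At a general point of $\{v(r_i)=v(r_j)=0\}$, the other linear factors in (\ref{factor}) are therefore nonzero. As the second derivatives vanish there, $S_p$ vanishes on this subspace. Within each hyperplane $\{v(r_i)=0\}$, the form $S_p$ thus vanishes on $k-1$ distinct hyperplanes. If its degree were below $k-1$, it would vanish on all of $\{v(r_i)=0\}$ for each of the $k$ values of $i$, and so it would be zero. Hence $J-k\ge k-1$. \eop

{\bf Theorem 4.} {\it Assume C1--C3 with $B\ge B_0$, and fix $m\ge1$. For every sufficiently small $\sigma>0$ there are two finitely supported distributions on $\F\times\F$, with $T(g)-T(f)=0$ under the first and $T(g)-T(f)=\sigma$ under the second, whose induced laws $Q_0$ and $Q_1$ for one stratum satisfy
\[
Q_0=Q_1\ \text{ if }m<D,\qquad\chi^2(Q_1,Q_0)\le C\sigma^{2D}\ \text{ if }m\ge D.
\]
Consequently $\mathcal R_N\ge c$ if $m<D$, and $\mathcal R_N\ge cN^{-1/(2D)}$ if $m\ge D$.}

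{\it Proof.} Let $\mathcal P$ be the space of polynomials on $\mathcal E\times\mathcal E$ of total degree at most $2m$ and of degree less than $D$ in $v$. In its dual, consider the evaluations at points with $\dot T_f(v)=1$ and the negatives of the evaluations at points with $\dot T_f(v)=0$, where $f\in\Omega$. By Lemma 2, they lie in no closed half-space through the origin. They therefore generate the whole dual space as a convex cone. So finitely many of them have the origin in the interior of their convex hull, and this property survives small perturbations. Denote the corresponding points by $(f_i,v_i)$, and put $c_i=\dot T_{f_i}(v_i)\in\{0,1\}$.

Let $x_i=T(f_i)+c_i\sigma$. The formula for $\dot T$ gives $q_{f_i+\sigma v_i}(x_i)=O(\sigma^2)$. Define
\[
v_i(\sigma)=v_i-\frac{q_{f_i+\sigma v_i}(x_i)}{\sigma\,q_{e_0}(x_i)}\,e_0,\qquad g_i=f_i+\sigma v_i(\sigma).
\]
Then $v_i(\sigma)\to v_i$ as $\sigma\to0$. For small $\sigma$ we have $g_i\in\Omega$ and $T(g_i)-T(f_i)=c_i\sigma$ exactly. There are also weights $\omega_i\ge0$, depending on $\sigma$ and summing to one, such that
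\begin{equation}\label{match}
\sum_{i:c_i=0}\omega_i\,h(f_i,v_i(\sigma))=\sum_{i:c_i=1}\omega_i\,h(f_i,v_i(\sigma)),\qquad h\in\mathcal P.
\end{equation}
Taking $h=1$ shows that the weights on each side sum to $1/2$. For $e=0,1$, put
\[
\tilde Q_e=\sum_{i:c_i=e}\omega_i\,f_i^{\otimes m}\otimes g_i^{\otimes m}.
\]

At each point of $\R^{2m}$, the coefficient of $\sigma^j$ in $f^{\otimes m}\otimes(f+\sigma v)^{\otimes m}$ is a polynomial in $(f,v)$ of total degree $2m$ and degree $j$ in $v$. By (\ref{match}), all terms with $j<D$ cancel in $\tilde Q_1-\tilde Q_0$. If $m<D$, nothing remains. Otherwise
\[
|\tilde Q_1-\tilde Q_0|\le C\sigma^Df_0^{\otimes2m}\le C\sigma^D\tilde Q_0.
\]
Normalizing $\tilde Q_0$ and $\tilde Q_1$ gives mixtures $Q_0$ and $Q_1$ of the required form, with the stated bound.

Finally, draw the pairs of densities independently across strata. The two laws of the data are $Q_0^{\otimes N}$ and $Q_1^{\otimes N}$. If $m<D$, they coincide for a fixed $\sigma>0$. Otherwise their chi-squared divergence is at most $\exp(CN\sigma^{2D})-1$, which is at most one when $\sigma$ is a small multiple of $N^{-1/(2D)}$. In both cases their total variation distance is at most $1/2$, and the two-point bound gives $\mathcal R_N\ge\sigma/4$. \eop

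The upper and lower bounds together give the classification.

{\bf Theorem 5.} {\it Assume C1--C3 with $B\ge B_0$, and let $m$ be fixed.
\begin{itemize}
\item[(a)] If $m<D$, no estimator of $\theta$ is uniformly consistent. This holds for every $m$ if $\rho$ is not algebraic.
\item[(b)] If $\rho$ is algebraic and $m\ge m_0$, then $cN^{-1/(2D)}\le\mathcal R_N\le CN^{-1/(2D)}$.
\item[(c)] Whatever the value of $m$, $\mathcal R_N=O(N^{-1/2})$ if and only if $\rho'(t)$ is a positive multiple of $te^{at}$ or of $e^{at}-e^{a't}$ with $a>a'$. For even $\rho$ this means that, up to an additive and a multiplicative constant,
\[
\rho(t)=t^2\qquad\text{or}\qquad\rho(t)=e^{at}+e^{-at}-2.
\]
\end{itemize}}

{\it Proof.} Parts (a) and (b) are Theorems 2 and 4. They also show that the parametric rate holds exactly when $D=1$, that is, when $k=1$, in which case $m_0=1$. The condition $\rho'(0)=0$ then gives the two forms. They are odd functions only when $a=0$ and $a'=-a$, respectively. \eop

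{\it Remark 2.} Part (c) does not need a binary regressor. Suppose that each stratum has $m$ replicates at each of $L$ fixed levels, including $0$ and $1$, and that $D>1$. Carry out the construction in Theorem 4 with $Lm$ in place of $m$. At level $w$ use $f_i+\sigma wv_i(\sigma)$, adjusted by an $O(\sigma^2)$ multiple of $e_0$ so that its centre is $T(f_i)+c_i\sigma w$. The terms of order zero and one still cancel, so the minimax risk is at least $cN^{-1/4}$.

\section{Examples}

\subsection{Relative error criteria}

Table 1 applies Theorem 5 to the four criteria whose efficient densities are plotted by Chen et al.\ (2016), and to the two one-sided criteria. The polynomials are given up to a positive factor.

\begin{table}[h]
\begin{center}
\textbf{Table 1.} \textit{Minimax rates for criteria of the form (\ref{gre})}

\vspace{6pt}
\begin{tabular}{lcccl}
\hline
$G(x,y)$ & $P(u)$ & $D$ & No uniform consistency & Rate\\
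\hline
$xy$ (LPRE) & $u-1$ & 1 & & $N^{-1/2}$, $m\ge1$\\
$x^2+y^2$ & $u^4-u^3+u-1$ & 7 & $m\le6$ & $N^{-1/14}$, $m\ge8$\\
$x+y$ (LARE) & & $\infty$ & all $m$ & \\
$\max(x,y)$ & & $\infty$ & all $m$ & \\
$x^2$ & $u-1$ & 1 & & $N^{-1/2}$, $m\ge1$\\
$x$ & & $\infty$ & all $m$ & \\
\hline
\end{tabular}
\end{center}
\end{table}

For LPRE, $\rho'(t)=e^{-t}(e^{2t}-1)$. With $m=1$, the empirical version of $R_t=0$ has the explicit solution
\[
\frac12\log\frac{\sum_sY_{s11}/Y_{s01}}{\sum_sY_{s01}/Y_{s11}},
\]
which is the LPRE fit to the within-stratum ratios. It works because the centre $\frac12\log(EY/EY^{-1})$ is additive over independent factors and changes sign under inversion. Additive functionals of this kind are characterized by Mu et al.\ (2024).

The sum of squares is also smooth, convex and symmetric. Its polynomial $(u-1)(u^3+1)$ has four terms and changes sign at $u=-1$, so it falls under case (ii). The three criteria with infinite index are not differentiable at zero, and hence are not algebraic.

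\subsection{Other criteria}

The loss $t^{2j}$ on the log scale has index $2j-1$. Its rate is $N^{-1/(4j-2)}$ for $m\ge2j-1$, and there is no uniformly consistent estimator for smaller $m$. Thus every odd index occurs. All other positive powers of $|t|$ have infinite index, as do the quantile, asymmetric expectile, Huber and Tukey losses. So does $t^2+\cosh t$, although each of its two terms has index one.

The effect of negative roots can be seen in the convex family $\rho(t)=\cosh3t+\tau\cosh t$. For $\tau>0$,
\[
P(u)\propto(u-1)\{3u^2+(3+\tau)u+3\},\qquad u=e^{2t}.
\]
The quadratic factor changes sign exactly when $\tau>3$. For $m\ge6$, the minimax rate is therefore $N^{-1/2}$ at $\tau=0$, $N^{-1/6}$ for $0<\tau\le3$, and $N^{-1/10}$ for $\tau>3$.

\section{Concluding remarks}

The lower bounds concern the parameter that a criterion defines, so no bias correction or alternative algorithm can avoid them. They do rely on heteroskedasticity. If $g_s$ is known to be a translate of $f_s$, all criteria define the same slope, and the mean difference of the log responses estimates it at the parametric rate. The least favourable pairs in Theorem 4 depart from this assumption by only $O(\sigma)$.

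The dependence on $m$ is completely settled in cases (i) and (iv). In case (ii), the exact rate remains open for the single value $m=D$. In case (iii), it remains open for $D\le m<m_0$, and our $m_0$ is not explicit. We have not determined the exact rates for a regressor with more than two levels, and we make no claim that the minimum distance estimator is cheap to compute when $D>1$.

\section*{References}
{\small
\begin{description}
\item Arbarello, E., Cornalba, M., Griffiths, P. A., and Harris, J. (1985). \textit{Geometry of Algebraic Curves, Volume I}. New York: Springer.
\item Arellano, M., Higgins, A., and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Basu, S., Pollack, R., and Roy, M.-F. (2006). \textit{Algorithms in Real Algebraic Geometry}, 2nd ed. Berlin: Springer.
\item Bonhomme, S. (2012). Functional differencing. \textit{Econometrica} \textbf{80}, 1337--1385.
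\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. \textit{Econometrica} \textbf{78}, 159--168.
\item Chen, K., Guo, S., Lin, Y., and Ying, Z. (2010). Least absolute relative error estimation. \textit{J. Am. Statist. Assoc.} \textbf{105}, 1104--1112.
\item Chen, K., Lin, Y., Wang, Z., and Ying, Z. (2016). Least product relative error estimation. \textit{J. Multivariate Anal.} \textbf{144}, 91--98. arXiv:1309.0220.
\item Davezies, L., D'Haultf{\oe}uille, X., and Mugnier, M. (2023). Fixed-effects binary choice models with three or more periods. \textit{Quant. Econ.} \textbf{14}, 1105--1132.
\item Donoho, D. L., and Liu, R. C. (1991). Geometrizing rates of convergence, II. \textit{Ann. Statist.} \textbf{19}, 633--667.
\item Halmos, P. R. (1946). The theory of unbiased estimation. \textit{Ann. Math. Statist.} \textbf{17}, 34--43.
\item Heinrich, P., and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \textit{Ann. Statist.} \textbf{46}, 2844--2870.
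\item Khan, S., and Tamer, E. (2026). Identification in linear quantile panel models. arXiv:2609.10925.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probab. Theory Related Fields} \textbf{113}, 221--253.
\item Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2024). Monotone additive statistics. \textit{Econometrica} \textbf{92}, 995--1031.
\item Narula, S. C., and Wellington, J. F. (1977). Prediction, linear regression and the minimum sum of relative errors. \textit{Technometrics} \textbf{19}, 185--190.
\item Neyman, J., and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \textit{Econometrica} \textbf{16}, 1--32.
\item Park, H., and Stefanski, L. A. (1998). Relative-error prediction. \textit{Statist. Probab. Lett.} \textbf{40}, 227--236.
\item Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. \textit{J. Econometrics} \textbf{166}, 127--137.
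\item Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{Ann. Statist.} \textbf{48}, 1981--2007.
\item Ye, J. (2007). Price models and the value relevance of accounting information. Technical report.
\end{description}
}

\end{document}
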